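# Combinatorial Bandits with Convex Constraints: Bounded Regret and Its Exact Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xu, Wang and Fang proved logarithmic regret for combinatorial bandits with finitely many linear long-term constraints, and bounded regret for fairness quotas. Their general bound does not involve the number of constraints, but it depends on a gap between extreme points, which vanishes on a curved feasible set. We ask what curvature costs, and show that it costs an additive constant.

For every convex feasible set with nonempty interior, our anytime algorithm meets the constraints with probability one after a fixed initial period. For almost every mean vector, its regret is bounded unless unused arms force logarithmic exploration. When all optimal pull rates lie strictly between 0 and 1, we determine the optimal limiting regret exactly, even for dependent arms. Finally, we show that the instances with regret of order $T^\alpha$ have Hausdorff dimension at most $N-2\alpha$, and that no algorithm can improve this bound.

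## 1 Introduction

We study the constrained combinatorial bandit model of Liu et al. [1] with infinitely many constraints. Such constraints arise from robust budgets and from fairness measures such as variance, entropy and Jain's index.

There are $N\ge2$ arms. The reward vectors $f(t)\in[0,1]^N$ are i.i.d. with unknown law $P$ and mean $\mu$, and their coordinates may be dependent. In round $t$ the agent chooses
$$a(t)\in\mathcal A=\{a\in\{0,1\}^N:\|a\|_1\le m\},\qquad 1\le m\le N.$$
It earns $\langle f(t),a(t)\rangle$ and observes the coordinates it pulled.

The agent knows a family of affine functions $g_k$, indexed by an arbitrary set. Put
$$\mathcal C=\mathrm{conv}(\mathcal A),\qquad \mathcal D=\{x\in\mathcal C: g_k(x)\le0\text{ for all }k\}.$$
Every compact convex subset of $\mathcal C$ has this form. We assume throughout that $\mathcal D$ has nonempty interior. With $n(T)=\sum_{t\le T}a(t)$, the long-term constraints $\sum_{t\le T}g_k(a(t))\le0$ read
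$$n(T)\in T\mathcal D.\tag{1}$$
A policy is *feasible* if (1) holds with probability one. As in [1], the benchmark is the best fractional allocation:
$$V(\mu)=\max_{x\in\mathcal D}\langle\mu,x\rangle,\qquad \mathrm{Regret}_T=TV(\mu)-\mathbb E\langle\mu,n(T)\rangle .$$

### 1.1 Motivating problems and related works

Table 1: Closest earlier results. Regret is stated on the cumulative scale.

| Work | Setting | Constraint enforced | Regret |
|---|---|---|---|
| [1], UCB-LP | polytope | in expectation | $O(mN\log T/\Delta_{\min})$; $O(1)$ for quotas |
| [2] | convex set, unknown consumption | up to $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| [3] | smooth strongly convex loss, $m=1$ | none | $O(\log^2T)$ and $\Omega(1)$ |
| [4] | polytope, $m=1$ | on each round's distribution | $O(\log T)$; $O(1)$ if all arms are used |
| Theorem 1 | any convex set | surely | $O(1)$ or $O(\log T)$, almost everywhere |
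| Theorems 2, 3 | any convex set, $0<x^*<1$ | surely, or up to rounding | exact finite limit, almost everywhere |

**Polyhedral constraints.** UCB-LP [1] maximizes the upper confidence vector over $\mathcal D$ and draws an action whose mean is the maximizer. Its analysis uses the smallest positive gap $\Delta_{\min}$ among the extreme points of $\mathcal D$. For $m=1$, bounded regret is also known for quotas [6], and for polytopes whose optimal points use every arm [4].

**Curved constraints and objectives.** Agrawal and Devanur [2] treat general convex constraints at the $\sqrt T$ scale. Berthet and Perchet [3] optimize a smooth, strongly convex function of the pull frequencies with an interior optimum. Their bounds leave a gap between constant and $\log^2T$ regret. Hadiji et al. [4] also analyze one curved example.

When every decision must lie in a curved set, Huang et al. [5] show that $\log T$ regret is unavoidable in the worst case, even with full information. We know of no published bounded-regret result for curved long-term constraints.

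### 1.2 Discussion: why long-term constraints help

Take $m=1$, $N\ge3$ and $\vartheta\in(1-1/N,1)$, and require Jain's fairness index to be at least $\vartheta$:
$$\mathcal D=\Big\{x\in\mathcal C:\big(\textstyle\sum_ix_i\big)^2\ge\vartheta N\sum_ix_i^2\Big\}.\tag{2}$$
Every arm has a positive optimal rate, so exploration is free, as it is under quotas. However, the optimum now moves continuously with $\mu$. An estimation error of $t^{-1/2}$ causes a loss of order $1/t$ in round $t$, and these losses are not summable.

Constraint (1) restricts only the total counts. The agent may therefore play outside $\mathcal D$ to cancel its earlier errors, and pay only for its latest error. The difficulty is that some errors cannot be cancelled. For example, a pull of an arm whose optimal rate is zero is permanent.

### 1.3 Our contributions

(a) We give an anytime algorithm, UCB-SR, for every $\mathcal D$. For almost every $\mu$, its regret is bounded if the optimum survives raising all unused arms to mean 1. Otherwise its regret is $O(\log T)$, and this order is necessary.

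(b) For instances with $0<x_i^*<1$ for all $i$, we find the optimal limiting regret. For independent arms with variances $\sigma_i^2$, it equals
$$\frac12\sum_i\sigma_i^2\,\frac{\partial\ln x_i^*}{\partial\mu_i}.$$
For dependent arms it is the value of a design problem over the distributions on $\mathcal A$ with mean $x^*$.

(c) We show that "almost every" cannot be removed, and we find the sharp dimension of the exceptional set.

## 2 Main results

Complete proofs are in the appendices.

### 2.1 Preliminary: notation and known techniques

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\Delta(x)=\Delta_\mu(x)=V(\mu)-\langle\mu,x\rangle$. Fix $x^\circ$ and $r>0$ with $x^\circ+[-r,r]^N\subset\mathcal D$. Ties are broken by a fixed measurable rule.

Every integer point of $k\mathcal C$ is a sum of $k$ actions. To see this, list the pulls arm by arm and deal them cyclically to $k$ rounds.

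**Regular instances.** Call $\mu$ *regular* if both of the following hold.

- **(R1)** There are a vector $x^*$ and a matrix $H\succeq0$ such that
$$V(\mu+\delta)=V(\mu)+\langle x^*,\delta\rangle+\tfrac12\delta^\top H\delta+o(\|\delta\|^2).$$
- **(R2)** With $Z=\{i:x_i^*=0\}$, there is $\rho>0$ such that $\Delta(x)\ge\rho\sum_{i\in Z}x_i$ on $\mathcal D$.

Let $\chi(\mu)$ be the least $c\ge0$ such that $\sum_{i\in Z}(1-\mu_i)x_i\le c\Delta(x)$ on $\mathcal D$. Thus $\chi\le1$ exactly when $x^*$ stays optimal after the means in $Z$ are raised to 1. If $Z=\emptyset$, then $\chi=0$.

**Lemma 1.** *Almost every $\mu\in(0,1)^N$ is regular and has $\chi(\mu)\neq1$. At a regular $\mu$, the unique optimum is $x^*$, and for some finite $\kappa>0$,*
$$\|x-x^*\|^2\le\kappa\Delta(x)\qquad(x\in\mathcal D).\tag{3}$$

**Borrowed ideas.** Generic quadratic growth is classical; see [10]. Correcting past allocations is the idea behind re-solving and load balancing [7, 8], and our queue is a form of suffix averaging [9]. Our rounding is a variant of error diffusion [11].

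The estimator in Section 2.3 comes from missing-data theory [12]. Optimizing it jointly with the sampling law recalls [20]. The almost-everywhere lower bound follows Le Cam's and Bahadur's approach to superefficiency [14]. Section 2.4 combines a one-coordinate perturbation argument, as in [16], with a Jarník-type construction.

### 2.2 The general algorithm UCB-SR and its performance analysis

UCB-SR ("snap and repay") first spends $t_1=\lceil3mN/r\rceil$ rounds pulling each arm $i$ exactly $\lfloor t_1x_i^\circ\rfloor$ times. It then resets its clock and statistics.

Let $h_i(t)$ and $\bar\mu_i(t)$ be the pull count and empirical mean before round $t$. Put
$$\lambda_t=mN+\ln t,\qquad\tau_t=\lambda_t^2/t,\qquad w_i(t)=\min\{1,\sqrt{3\lambda_t/h_i(t)}\},$$
with $w_i=1$ and $\bar\mu_i=0$ when $h_i=0$.

**Algorithm 1 (UCB-SR).** Start with an empty first-in-first-out queue. In round $t$:

1. **Index.** If $h_i(t)\ge t/\lambda_t$, set $\theta_i(t)=\bar\mu_i(t)$. Otherwise set $\theta_i(t)=\min\{1,\bar\mu_i(t)+w_i(t)\}$.
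2. **Snap.** For a face $F$ of $\mathcal C$, let $\mathrm{val}(F)=\max_{x\in\mathcal D\cap F}\langle\theta(t),x\rangle$, with $\max\emptyset=-\infty$. Start from $F=\mathcal C$. While some facet $F'$ of $F$ has $\mathrm{val}(F')\ge\mathrm{val}(F)-\tau_t$, replace $F$ by $F'$. Call the final face $F(t)$, and let $z(t)$ attain its value.
3. **Repay.** Remove the oldest entry $v$ of the queue.
   - If $2z(t)-v\in\mathcal C$ and $2z(t)-v\ge z(t)/2$, set $x(t)=2z(t)-v$ and append two copies of $z(t)$.
   - Otherwise *write off* $v$, set $x(t)=z(t)$, and append one copy of $z(t)$. Round 1 follows this branch, with nothing to remove.
4. **Pull.** Compute the deficits $\sum_{s\le t}x_i(s)-h_i(t)$. Among arms with positive deficit, pull the $m$ largest, or all of them if there are fewer.

A round requires $O(N^2)$ linear maximizations over sets of the form $\mathcal D\cap F$.

**Theorem 1.** *UCB-SR satisfies (1) surely for every $T\ge t_1$, and has regret $O(\sqrt T\ln T)$ on every instance. If $\mu$ is regular, there is $C=C(\mathcal D,\mu)$ such that, for all $T$,*
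$$\mathrm{Regret}_T\le\frac{1568\,|Z|}{\rho}\ln T+C.$$
*If in addition $\chi(\mu)<1$, then $\mathrm{Regret}_T\le C$.*

**Proof sketch of Theorem 1.** Up to a constant, the regret is the expected total gap of the entries that are queued or written off. Queued entries date from the last half of the run. Each typically has gap $O(1/T)$, so together they cost $O(1)$. Snapping puts typical entries on the smallest face containing $x^*$, where repayment succeeds. The remaining write-offs are charged to exploration of $Z$.

The second regime cannot be avoided.

**Proposition 1.** *Take independent Bernoulli rewards, and feasible policies whose regret is $O(T^{3/4})$ for every mean vector. At each regular $\mu\in(0,1)^N$ with $\chi(\mu)>1$, their regret is $\Omega(\ln T)$.*

**Comparison with previous results.** On a polytope with a unique optimum, $\mu$ is regular and we may take $\rho=\Delta_{\min}/m$. Theorem 1 then recovers the leading term of [1], with the constraints holding surely. It also shows that bounded regret under positive quotas survives, almost everywhere, when arbitrary convex constraints are added. UCB-LP does not have this property.

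**Proposition 2.** *On the set (2), UCB-LP has regret $\Omega(\ln^2T)$ whenever $\mu\in(0,1)^N$ has at least three distinct coordinates.*

### 2.3 The exact limit of the regret

In this subsection the horizon is known. Rewards take values in a known finite alphabet $\mathcal Y\subset[0,1]$ with $|\mathcal Y|\ge2$, and $P$ is any law on $\mathcal Y^N$ with full support. Let $P_a$ be its marginal on the arms of $a$.

**The constant.** Let $L_0^2(P)$ be the space of centered functions on $\mathcal Y^N$. Let $\Pi_a$ be conditional expectation given the coordinates in $a$. For a distribution $\pi$ on $\mathcal A$ whose mean is positive in every coordinate, define
$$I_\pi=\sum_a\pi(a)\Pi_a,\qquad\Sigma(\pi,P)_{ij}=\mathbb E_P\big[(f_i-\mu_i)\,I_\pi^+(f_j-\mu_j)\big],$$
where $I_\pi^+$ is the pseudoinverse on $L_0^2(P)$. Lemma 3 shows that $\Sigma(\pi,P)$ is the least covariance of an unbiased one-round estimator. It is attained by
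$$\phi_a^P=\mu+\Pi_aI_\pi^+(f-\mu),$$
with the operators applied coordinatewise. For regular $\mu$ with $x^*>0$, put
$$\Lambda(P)=\frac12\inf\Big\{\operatorname{tr}\big(H\,\Sigma(\pi,P)\big):\ \sum_a\pi(a)\,a=x^*\Big\}.\tag{4}$$

For independent arms, $I_\pi(f_i-\mu_i)=x_i^*(f_i-\mu_i)$. Hence $\Lambda=\frac12\sum_i\sigma_i^2H_{ii}/x_i^*$, which is the formula of Section 1.3.

**Integrality.** At this precision, rounding the counts to integers matters. We handle it in two ways.

A policy is *feasible up to rounding* if it computes a point $X\in T\mathcal D$ with $\|n(T)-X\|_\infty<1$ surely and $\mathbb En(T)=\mathbb EX$. Such a policy has zero expected violation, which is the guarantee of UCB-LP. Feasible policies are included, with $X=n(T)$.

Call $\mu$ *round* if the following holds for some $R>0$ and some $F\in\{\mathcal C,\ \mathcal C\cap\{\|x\|_1=m\}\}$ with $\dim F\ge2$. For every $\theta$ near $\mu$, some maximizer of $\theta$ over $\mathcal D$ lies in a ball of radius $R$ and dimension $\dim F$ contained in $\mathcal D\cap F$. In example (2), every nonconstant positive $\mu$ is regular and round.

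**Algorithm 2 (Pilot–Design–Land).** Put $\varepsilon=1/\ln^2T$, $T_2=\lfloor T-T/\ln T\rfloor$ and $\mathcal A_m=\{a\in\mathcal A:\|a\|_1=m\}$.

1. **Pilot.** Play each $a\in\mathcal A_m$ for $\lceil T^{3/4}\rceil$ rounds. Choose a full-support law $\tilde P$ whose marginals fit the empirical ones, in maximum norm, to within $1/T$ of the best possible fit. Let $\tilde\mu$ be its mean, and let $\tilde x$ maximize $\tilde\mu$ over $\mathcal D$. With $s=T^{-1/3}$, set
$$\tilde H_{ij}=s^{-2}\big[V(\tilde\mu+se_i+se_j)-V(\tilde\mu+se_i)-V(\tilde\mu+se_j)+V(\tilde\mu)\big].$$
2. **Design.** Let $\mathcal A'=\mathcal A_m$ if $\|\tilde x\|_1\ge m-\varepsilon$, and $\mathcal A'=\mathcal A$ otherwise. Call a distribution on $\mathcal A'$ *allowed* if its weights are multiples of $1/T_2$, each is at least $\varepsilon^2$, and its mean is within $2\varepsilon$ of $\tilde x$ in maximum norm. Choose an allowed $\pi$ minimizing $\operatorname{tr}(\tilde H\Sigma(\pi,\tilde P))$. Play each $a$ exactly $T_2\pi(a)$ times. Let $\hat\mu$ be the average of $\phi^{\tilde P}_{a(t)}(f(t))$ over these rounds.
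3. **Land.** Let $n^0$ be the current counts and $T_3$ the number of rounds left. Choose $X$ to maximize $\langle\hat\mu,X\rangle$ over $T\mathcal D\cap(n^0+T_3\mathcal C)$.
   - The *integer version* restricts $X$ to integer points and finishes with $n(T)=X$.
   - The *fractional version* finishes at an unbiased coordinatewise rounding of $X$.

**Theorem 2.** *For all large $T$, on every instance, the integer version is feasible and the fractional version is feasible up to rounding. Suppose that $\mu$ is regular and $0<x_i^*<1$ for all $i$. Then the fractional version satisfies*
$$\limsup_{T\to\infty}\mathrm{Regret}_T\le\Lambda(P).$$
*The integer version satisfies the same bound if, in addition, $\mu$ is round and its coordinates are rationally independent.*

**Theorem 3.** *For each large $T$, take any policy that is feasible up to rounding. Then, for Lebesgue-almost every $P$ with $x^*>0$,*
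$$\limsup_{T\to\infty}\mathrm{Regret}_T\ge\Lambda(P).$$
*The same holds for almost every such $\mu$ within the family of independent Bernoulli laws.*

**Intuition behind Theorems 2 and 3.** The landing stage erases all earlier allocation errors. The remaining loss is about $\frac T2(\hat\mu-\mu)^\top H(\hat\mu-\mu)$. Any policy with bounded regret must use pull rates close to $x^*$. Its only freedom is which arms to pull together and how to estimate $\mu$, and (4) optimizes both choices.

### 2.4 The size of the exceptional set

For a given family of policies and independent Bernoulli rewards, let
$$\mathcal E_\alpha=\Big\{\mu\in(0,1)^N:\ \limsup_{T\to\infty}\frac{\ln\mathrm{Regret}_T}{\ln T}\ge\alpha\Big\}.$$

**Theorem 4.**

*(a) For every $\mathcal D$ and every $\alpha\in(0,1/2)$, UCB-SR has $\dim_H\mathcal E_\alpha\le N-2\alpha$.*

*(b) There is a set $\mathcal D\subset(0,1)^N$ on which every family of feasible policies has $\dim_H\mathcal E_\alpha\ge N-2\alpha$ for all $\alpha\in(0,1/2)$. The policies may know $T$.*

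On the set in (b), UCB-SR has bounded regret almost everywhere. Yet every policy has polynomial regret, along a subsequence of horizons, on a set of dimension $N$.

**Remark 1 (limitations).** The constant $C$ in Theorem 1 is not uniform in $\mu$ and can be large. We do not claim that the coefficient of $\ln T$ is optimal. Algorithm 2 is not claimed to run in time polynomial in $N$, and its regret guarantee does not cover optima with a coordinate equal to 0 or 1.

## A Proofs for Subsections 2.1 and 2.2

### A.1 Proof of Lemma 1

Alexandrov's theorem [19, §6.4] states that a finite convex function has a second-order expansion at almost every point. This gives (R1).

Since $V$ is Lipschitz, (R1) yields a $\kappa$ such that $V(\mu+\delta)\le V(\mu)+\langle x^*,\delta\rangle+\kappa\|\delta\|^2/4$ for all $\delta$. For $x\in\mathcal D$ it follows that
$$\Delta(x)\ge\langle\delta,x-x^*\rangle-\kappa\|\delta\|^2/4.$$
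Taking $\delta=2(x-x^*)/\kappa$ proves (3), and hence uniqueness.

On each line parallel to $e_i$, the function $V$ is convex and nondecreasing. The points where its derivative vanishes therefore form an interval on which $V$ is constant. Except at the right endpoint, $x_i^*=0$ implies $V(\mu+\rho_ie_i)=V(\mu)$ for some $\rho_i>0$. This gives $\Delta(x)\ge\rho_ix_i$ on $\mathcal D$. By Fubini's theorem and averaging over $i\in Z$, (R2) holds almost everywhere.

For $c>1$, replacing $\mu$ by $c\mu$ preserves $x^*$ and multiplies $\Delta$ by $c$. So $\chi(c\mu)\le\chi(\mu)/c$ within $(0,1)^N$. Each ray from the origin thus contains at most one point with $\chi=1$, and these points form a null set. ∎

### A.2 Rounding and bookkeeping

From now on, rounds of UCB-SR are counted after the initial $t_1$ rounds. Put $X(t)=\sum_{s\le t}x(s)$ and $Y(t)=\sum_{s\le t}z(s)$.

**Lemma 2.** *The vector $d(t)=X(t)-h(t+1)$ satisfies $-1<d_i(t)\le2mN$.*

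*Proof.* The lower bound holds because only arms with positive deficit are pulled.

Write $u(J)=\sum_{i\in J}u_i$ and $c_k=mk(2N-k)$. We show by induction on $t$ that $d(t)(J)\le c_{|J|}$ for all $J$. Let $e=d(t-1)+x(t)$, so that $e(J')\le c_{|J'|}+m$ for all $J'$.

Fix $J$ of size $k$. If $a(t)(J)\ge x(t)(J)$, the claim is inherited from round $t-1$. Otherwise $a(t)(J)<\min\{k,m\}$, so some $i\in J$ is not pulled.

- If $e_i\le0$, then $e(J)\le e(J\setminus i)\le c_{k-1}+m\le c_k$.
- If $e_i>0$, then $m$ arms were pulled, including some $j\notin J$ with $e_j\ge e_i$. Hence $2e(J)\le e(J\setminus i)+e(J\cup j)\le c_{k-1}+c_{k+1}+2m=2c_k$.

Since $d(t)\le e$, the claim follows. ∎

Let $\mathcal L_t$ be the list of entries that are queued or written off after round $t$. By induction, $\mathcal L_t$ has $t$ entries, their sum is $X(t)$, and each round contributes at most two of them. In particular $X(t)\in t\mathcal D$.

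The total counts, including the initial rounds, equal $X(t)+t_1x^\circ+e$ with $\|e\|_\infty\le2mN+1\le rt_1$. They therefore lie in $(t+t_1)\mathcal D$, which proves feasibility. Moreover,
$$\mathrm{Regret}_{t_1+T}\le mt_1+2mN^2+\mathbb E\sum_{v\in\mathcal L_T}\Delta(v),\qquad\sum_{v\in\mathcal L_T}\Delta(v)\le2\sum_{t\le T}\Delta(z(t)).\tag{5}$$

After round $s$ the queue has at most $s$ entries. So **each copy of $z(s)$ is removed by round $2s$**.

### A.3 Proof of Theorem 1

**Step 1: confidence bounds.** The successive observations of each arm are i.i.d. Let $\mathcal G_t$ be the event that $|\bar\mu_i(t)-\mu_i|\le w_i(t)$ for all $i$. Hoeffding's inequality gives $\Pr(\mathcal G_t^c)\le2Nte^{-6\lambda_t}\le t^{-5}$.

Since $x(s)\ge z(s)/2$, Lemma 2 gives
$$1+Y_i(t)\le2h_i(t)+6mN.\tag{6}$$
Hence $w_i(t)^2(1+Y_i(t))\le12\lambda_t$. When the bonus of arm $i$ is off, $w_i(t)\le\sqrt{3\tau_t}$. So on $\mathcal G_t$,
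$$-2\sqrt{\tau_t}\le\theta_i(t)-\mu_i\le b_i(t):=7\sqrt{\lambda_t/(1+Y_i(t))}.\tag{7}$$

Snapping makes at most $N$ moves, so
$$\langle\theta(t),z(t)-x\rangle\ge-N\tau_t\qquad(x\in\mathcal D).\tag{8}$$
On $\mathcal G_t$, (7) and (8) give $\Delta(z(t))\le N\tau_t+2m\sqrt{\tau_t}+\sum_ib_i(t)z_i(t)$. Also $\sum_{t\le T}z_i(t)/\sqrt{1+Y_i(t)}\le2\sqrt T$. Therefore, surely,
$$\sum_{t\le T}\mathbf 1_{\mathcal G_t}\Delta(z(t))=O(\lambda_T\sqrt T).\tag{9}$$
Together with (5), this proves the bound that holds on every instance.

**Step 2: the used arms are well sampled.** Now let $\mu$ be regular, and put $S=[N]\setminus Z$. Call round $t$ *clean* if $t\ge t_0$ and $\mathcal G_s$ holds for all $s\in[t/2,t]$. Here $t_0=t_0(\mathcal D,\mu)$ is a large constant, which we increase finitely many times below. The expected number of unclean rounds is finite.

On a clean round, (3), (9) and Cauchy–Schwarz give $\sum_{t/2\le s\le t}\|z(s)-x^*\|=o(t)$. By (6), every $i\in S$ then has $h_i(t)\ge x_i^*t/5\ge t/\lambda_t$. Thus $\theta_i(t)=\bar\mu_i(t)$ on $S$.

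Put $\eta_t^2=\sum_{i\in S}(\theta_i(t)-\mu_i)^2$. We have
$$\eta_t^2=O(\lambda_t/t)=o(\tau_t)\ \text{ on clean rounds},\qquad\mathbb E\big[\eta_t^2\mathbf 1\{t\text{ clean}\}\big]\le\frac5t\sum_{i\in S}\frac1{x_i^*}.\tag{10}$$
The second bound uses Doob's $L^2$ inequality for the reversed martingale of sample means. For variables in $[0,1]$, it bounds the expected supremum of the squared error over sample sizes at least $k$ by $1/k$.

**Step 3: two kinds of clean rounds.** Let $F^*$ be the face of $\mathcal C$ that contains $x^*$ in its relative interior. Call a clean round *settled* if $F(t)=F^*$, and *exploring* otherwise.

Write $z=z(t)$, $\theta=\theta(t)$ and $W=\sum_{i\in Z}(\theta_i-\mu_i)z_i$. By (3),
$$\Delta(z)+\langle\theta,z-x^*\rangle=\langle\theta-\mu,z-x^*\rangle\le W+\eta_t\sqrt{\kappa\Delta(z)}.\tag{11}$$

On a settled round, $W=0$ and $\langle\theta,z-x^*\rangle\ge0$. Hence
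$$\Delta(z(t))\le\kappa\eta_t^2.\tag{12}$$

For exploring rounds, set $\epsilon=\min\{1/2,1-\chi\}$ if $\chi<1$, and $\epsilon=1/2$ otherwise. We claim that $\langle\theta,z-x^*\rangle\ge\tau_t-\epsilon\Delta(z)/2$.

- If $x^*\in F(t)$, then $x^*$ lies in a facet of $F(t)$. Snapping rejected that facet, so $\langle\theta,z-x^*\rangle>\tau_t$.
- If $x^*\notin F(t)$, then $\|z-x^*\|$ is at least a positive constant, because $\mathcal C$ has finitely many faces. By (3), so is $\Delta(z)$. The claim then follows from (8) for large $t_0$.

By (10) we also have $\eta_t\sqrt{\kappa\Delta(z)}\le\epsilon\Delta(z)/2+\tau_t/2$. So (11) gives
$$(1-\epsilon)\Delta(z)+\tau_t/2\le W.\tag{13}$$

If $\chi<1$, then $\theta_i\le1$ gives $W\le\chi\Delta(z)$, which contradicts (13). In that case there are no exploring rounds.

In general, (13), (7) and (R2) give
$$\Delta(z)+2\tau_t\le4W-\Delta(z)\le\sum_{i\in Z}z_i\,(4b_i(t)-\rho).$$
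Since $z_i(t)$ is the increment of $Y_i$ in round $t$, summing yields
$$\sum_{t\le T\text{ exploring}}\big(\Delta(z(t))+2\tau_t\big)\le|Z|\int_0^\infty\Big(28\sqrt{\lambda_T/y}-\rho\Big)_+dy=\frac{784\,|Z|\,\lambda_T}{\rho}.\tag{14}$$

**Step 4: accounting.** We first show that a copy of a settled $z(s)$ is never written off in a settled round $t$. By (3), (10) and (12), both $z(s)$ and $z(t)$ are as close to $x^*$ as we wish when $t_0$ is large. So $2z(t)-z(s)$ is close to $x^*$ and lies in the affine hull of $F^*$, which places it in $F^*$. It also dominates $z(t)/2$, because both vectors vanish on $Z$ and $x^*>0$ on $S$.

Each entry of $\mathcal L_T$ therefore falls into at least one of four classes.

1. *Created or written off in an unclean round.* These cost at most $3m$ per unclean round, hence $O(1)$ in expectation.
2. *Created in an exploring round $t$.* These cost at most $2\Delta(z(t))$ for that round.
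3. *Created in a settled round $s$ and written off in an exploring round $t$.* There is at most one for each $t$. Since $t\le2s$, it costs $O(\lambda_s/s)\le\tau_t$.
4. *Created in a settled round $s$ and still queued.* Here $s>T/2$. By (10) and (12), their expected total is at most $10\kappa\sum_{i\in S}1/x_i^*$.

Classes 2 and 3 together cost at most twice (14), and they are empty if $\chi<1$. Substituting in (5) proves the theorem. ∎

### A.4 Proof of Proposition 1

This is the usual change-of-measure argument. Since $\chi>1$, there is $\mu'\in(0,1)^N$ that agrees with $\mu$ outside $Z$ and has $\gamma:=V(\mu')-V(\mu)>0$. Put $U=\sum_{i\in Z}n_i(T)$. Feasibility gives
$$T\Delta_\mu(n(T)/T)\ge\rho U,\qquad T\Delta_{\mu'}(n(T)/T)\ge(\gamma T-U)_+.$$
For $A=\{U\ge\gamma T/2\}$, Markov's inequality yields $\Pr_\mu(A)+\Pr_{\mu'}(A^c)=O(T^{-1/4})$.

The Bretagnolle–Huber inequality [15, Theorem 14.2] bounds this sum below by $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the two laws of the history. By the chain rule, $\mathrm{KL}=O(\mathbb E_\mu U)$. Hence $\mathrm{Regret}_T\ge\rho\,\mathbb E_\mu U=\Omega(\ln T)$. ∎

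### A.5 Proof of Proposition 2

Let $\theta^\perp$ denote the projection of $\theta$ onto $\mathbf 1^\perp$, and put $R^2=1/(\vartheta N)-1/N$. For positive $\theta$, the maximizers lie in the ball of radius $R$ about $\mathbf 1/N$ in the probability simplex. This ball avoids the boundary of the simplex. If $\theta^\perp\neq0$, the maximizer is $\mathbf 1/N+R\theta^\perp/\|\theta^\perp\|$.

UCB-LP uses the index $\hat\mu_i=\min\{1,\bar\mu_i+\sqrt{2\ln t/h_i}\}$. Almost surely it pulls every arm at a linear rate. So $\hat\mu(t)\to\mu$, $x(t)\to x^*$ and $h(t)/t\to x^*$. By the law of the iterated logarithm,
$$\sqrt{t/(2\ln t)}\,\big(\hat\mu(t)-\mu\big)\to\big((x_i^*)^{-1/2}\big)_i.$$

The limit is not in the span of $\mu$ and $\mathbf 1$. Indeed, $x_i^*$ is a nonconstant affine function of $\mu_i$, the map $u\mapsto u^{-1/2}$ is strictly convex, and $\mu$ has three distinct coordinates.

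The angle between $\hat\mu(t)^\perp$ and $\mu^\perp$ is therefore of exact order $\sqrt{\ln t/t}$. Almost surely $\Delta(x(t))\sim c\ln t/t$ for a constant $c>0$. Summing and applying Fatou's lemma completes the proof. ∎

## B Proofs for Subsection 2.3

### B.1 Two lemmas

Call a family $\phi_a:\mathcal Y^N\to\mathbb R^N$ *unbiased for $\pi$* if each $\phi_a$ depends only on the coordinates in $a$, and $\sum_a\pi(a)\phi_a(f)=f$ for all $f$. This condition does not involve $P$.

**Lemma 3.** *Let $\pi$ have mean $x>0$. For every unbiased family and every $c\in\mathbb R^N$,*
$$\sum_a\pi(a)\,\mathbb E_P(\phi_a-c)(\phi_a-c)^\top\succeq\Sigma(\pi,P).$$
*The family $\phi^P$ is unbiased and gives equality at $c=\mu$. Moreover:*

*(i) $\operatorname{tr}\Sigma(\pi,P)\le\sum_i1/x_i$.*

*(ii) If $P_a\le\beta P'_a$ for all $a\in\mathcal A$, then $\Sigma(\pi,P)\preceq\beta\Sigma(\pi,P')$.*

*(iii) If $\pi'\ge(1-\varepsilon)\pi$, then $\Sigma(\pi',P)\preceq\Sigma(\pi,P)/(1-\varepsilon)$.*

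*Proof.* The range of $I_\pi$ contains the range of every $\Pi_a$ with $\pi(a)>0$. It therefore contains each $f_i-\mu_i$. The statements about $\phi^P$ follow by substitution. We also obtain
$$v^\top\Sigma(\pi,P)v=\sup_{g\in L_0^2(P)}\mathbb E_P\big[2\langle v,f\rangle g-g\,I_\pi g\big].\tag{15}$$
For an unbiased family, the expectation in (15) equals
$$\sum_a\pi(a)\,\mathbb E_P\big[2\langle v,\phi_a-c\rangle\Pi_ag-(\Pi_ag)^2\big]\le\sum_a\pi(a)\,\mathbb E_P\langle v,\phi_a-c\rangle^2.$$
This proves the main inequality. For (i), take $\phi_{a,i}=a_if_i/x_i$ and $c=0$. For (ii), take $\phi=\phi^{P'}$ and let $c$ be the mean of $P'$. Part (iii) follows from (15). ∎

**Lemma 4.** *Assume (R1), and fix $s\in(0,1]$. If $x\in\mathcal D$ and $\Delta_{\mu+\delta}(x)\le\eta$, then*
$$\Delta_\mu(x)\le\frac{1+s}2\,\delta^\top H\delta+\frac{2\eta+o(\|\delta\|^2)}s.$$

*Proof.* Since $s\mu=(1+s)(\mu+\delta)-(\mu+(1+s)\delta)$, we have
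$$s\langle\mu,x\rangle\ge(1+s)\big(V(\mu+\delta)-\eta\big)-V\big(\mu+(1+s)\delta\big).$$
Expanding both values of $V$ by (R1) gives the claim. ∎

### B.2 Proof of Theorem 2

**Step 1: the algorithm is well defined.** Let $\pi_0$ be a distribution on $\mathcal A'$ whose mean is within $\varepsilon$ of $\tilde x$. One exists: when $\mathcal A'=\mathcal A_m$, raise the coordinates of $\tilde x$ until they sum to $m$.

For large $T$, there is an allowed distribution that dominates $(1-\varepsilon)\pi_0$. To construct it, round each $(1-\varepsilon)\pi_0(a)+\varepsilon^2$ up to a multiple of $1/T_2$, and place the leftover mass anywhere in $\mathcal A'$.

We have $T_3\sim T/\ln T$, and surely
$$\|n^0-(T-T_3)\tilde x\|_\infty\le2\varepsilon T+O(T^{3/4})=o(T_3).\tag{16}$$
So the integer point $n^0+\lfloor T_3x^\circ\rfloor$ lies in $T\mathcal D\cap(n^0+T_3\mathcal C)$, and landing is always possible.

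In the fractional version, round $X-n^0$ by systematic sampling of its fractional parts. This is unbiased and keeps the total at most $mT_3$. The result is an integer point of $T_3\mathcal C$, so it can be played. This proves both feasibility claims.

**Step 2: the pilot.** Outside an event of probability $o(1/T)$, all empirical cell frequencies are within $T^{-1/3}$ of the truth. We condition on any such pilot outcome. All estimates below are uniform over these outcomes.

The marginals of $\tilde P$ are within $O(T^{-1/3})$ of those of $P$. Hence $\tilde P_a/P_a\to1$ for all $a\in\mathcal A$, and $\|\tilde\mu-\mu\|=O(T^{-1/3})$. By (R1), $\tilde H\to H$.

Since $\Delta(\tilde x)\le\|\tilde\mu-\mu\|\,\|\tilde x-x^*\|$, (3) gives $\|\tilde x-x^*\|=O(T^{-1/3})$. For large $T$, therefore, $\mathcal A'=\mathcal A_m$ exactly when $\|x^*\|_1=m$.

**Step 3: the estimator.** Fix any $\pi_0$ with mean $x^*$. It is supported on $\mathcal A'$, so Step 1 gives an allowed $\pi'\ge(1-\varepsilon)\pi_0$.

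By Lemma 3(i), the matrices $\Sigma(\cdot,\tilde P)$ are uniformly bounded over allowed distributions. We may thus exchange $H$ and $\tilde H$ at a cost of $o(1)$. The choice of $\pi$ and Lemma 3(ii),(iii) give
$$\operatorname{tr}(H\Sigma(\pi,\tilde P))\le\operatorname{tr}(H\Sigma(\pi',\tilde P))+o(1)\le\operatorname{tr}(H\Sigma(\pi_0,P))+o(1).$$

Put $\delta=\hat\mu-\mu$. Unbiasedness gives $\mathbb E\delta=0$, and
$$T_2\operatorname{Cov}(\delta)\preceq\sum_a\pi(a)\,\mathbb E_P(\phi_a^{\tilde P}-\tilde\mu)(\phi_a^{\tilde P}-\tilde\mu)^\top\preceq(1+o(1))\,\Sigma(\pi,\tilde P).$$
Since $\pi_0$ was arbitrary,
$$T\,\mathbb E\|\delta\|^2=O(1),\qquad\limsup_T\tfrac T2\,\mathbb E[\delta^\top H\delta]\le\Lambda(P).\tag{17}$$

For $a\in\mathcal A'$ and every $f$, we have $\pi(a)\tilde P_a(f)\|\phi_a^{\tilde P}(f)-\tilde\mu\|^2\le\operatorname{tr}\Sigma(\pi,\tilde P)$. So $\|\phi_a^{\tilde P}\|_\infty=O(1/\varepsilon)$. By Hoeffding's inequality, $\|\delta\|\le T^{-1/3}$ outside an event of probability $o(1/T)$. We assume this bound from now on.

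**Step 4: the integrality gap.** Let $X'$ maximize $\langle\hat\mu,\cdot\rangle$ over $T\mathcal D$, or over its integer points in the integer version. We claim that $\Delta_{\hat\mu}(X'/T)=o(1/T)$. Only the integer version needs proof.

Let $F$ and $R$ witness roundness, and let $L$ be the direction space of $F$. The lattice $\mathbb Z^N\cap L$ has rank $\dim L\ge2$. By rational independence, its image under $\langle\mu,\cdot\rangle$ is dense in $\mathbb R$.

Fix $\epsilon>0$. There is then a constant $D$ such that every $y$ in the affine hull of $TF$ admits an integer point $n$ of that hull with
$$\|n-y\|\le D,\qquad\langle\mu,y-n\rangle\in[\epsilon,2\epsilon].$$
Indeed, start from a nearest integer point of the hull and add one of finitely many suitable lattice vectors.

By roundness, choose a maximizer $y$ of $\hat\mu$ over $T\mathcal D$ that lies in a ball of radius $TR$ inside $T(\mathcal D\cap F)$. The center of that ball must be $y-TR\hat\mu_L/\|\hat\mu_L\|$, where $\hat\mu_L$ is the projection of $\hat\mu$ onto $L$. Thus $n$ lies in the ball if
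$$\|n-y\|^2\le2TR\,\langle\hat\mu,y-n\rangle/\|\hat\mu_L\|.$$
For large $T$ we have $\langle\hat\mu,y-n\rangle\in[\epsilon/2,3\epsilon]$, so this condition holds. Hence $T\Delta_{\hat\mu}(X'/T)\le3\epsilon$, which proves the claim.

**Step 5: the maximizer is reachable.** Lemma 4 and (3) give $\|X'-Tx^*\|=O(T^{2/3})$. With (16), this yields
$$(X'-n^0)/T_3=x^*+o(1)\in(0,1)^N.$$
If $\|x^*\|_1<m$, this point lies in $\mathcal C$. If $\|x^*\|_1=m$, every earlier round used exactly $m$ arms. The coordinate sum is then at most $m$, and the point again lies in $\mathcal C$.

So $X'$ is reachable, and the algorithm's choice $X$ also has $\Delta_{\hat\mu}(X/T)=o(1/T)$. The discarded events contribute $o(1)$ to $\mathrm{Regret}_T=T\,\mathbb E\Delta(X/T)$. Lemma 4 and (17) now give $\limsup\mathrm{Regret}_T\le(1+s)\Lambda(P)$. Let $s\to0$. ∎

### B.3 Proof of Theorem 3

We use the matrix van Trees inequality [13] in the following form. Suppose the likelihood is smooth and positive, with Fisher information $\mathcal I(g)$. Suppose the prior has a compactly supported $C^1$ density with finite Fisher information $\mathcal J$. Then every estimator satisfies
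$$\mathbb E(\hat g-g)(\hat g-g)^\top\succeq(\mathbb E\,\mathcal I(g)+\mathcal J)^{-1}.$$

**Step 1: localization.** For rational $\gamma$ and integer $T_0$, let $B$ be the set of laws with $\mathrm{Regret}_T\le\gamma$ for all $T\ge T_0$. It is closed, because the regret at each horizon is continuous in the law.

There are countably many such sets, and almost every law has a regular mean. By Lebesgue's density theorem, it suffices to prove $\Lambda(P)\le\gamma$ at each density point $P$ of $B$ that has full support, a regular mean and $x^*>0$.

Identify $L_0^2(P)$ with a Euclidean space. Fix $\epsilon>0$, and take a prior for $g\in L_0^2(P)$ with $\mathcal J=\epsilon\,\mathrm{Id}$. A product of rescaled $\cos^2$ densities will do. Put
$$P_g=(1+g/\sqrt T)P,\qquad Mg=\mathbb E_P[fg].$$
The mean of $P_g$ is $\mu_g=\mu+Mg/\sqrt T$.

Let $\mathbb Q$ be the joint law of $g$ and the history, including the policy's internal randomness. Let $\mathbb Q'$ be this law conditioned on $P_g\in B$. Since $P$ is a density point, the total variation distance between $\mathbb Q$ and $\mathbb Q'$ tends to zero.

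**Step 2: reduction to estimation.** Let $\hat g$ be the posterior mean under $\mathbb Q'$. The point $X\in T\mathcal D$ is a function of the history, so
$$\gamma\ge\mathbb E_{\mathbb Q'}\big[TV(\mu_g)-\langle\mu_{\hat g},X\rangle\big]\ge T\,\mathbb E_{\mathbb Q'}\big[V(\mu_g)-V(\mu_{\hat g})\big].$$
Both $g$ and $\hat g$ are bounded, so we may expand by (R1). The linear terms cancel, and conditional orthogonality gives
$$\gamma\ge\tfrac12\,\mathbb E_{\mathbb Q'}\big[(g-\hat g)^\top M^\top HM(g-\hat g)\big]+o(1).\tag{18}$$
The integrand is bounded, so (18) also holds under $\mathbb Q$.

**Step 3: the available information.** Under $\mathbb Q'$, the expectation of $\Delta_{\mu_g}(X/T)$ is at most $\gamma/T$. Since $\mu_g\to\mu$ uniformly, (3) gives $X/T\to x^*$ in probability, under both laws.

Let $\pi_T(a)$ be the expected fraction of rounds in which $a$ is played under $\mathbb Q$. Its mean is $\mathbb E_{\mathbb Q}X/T$. Along a subsequence, $\pi_T$ therefore converges to some $\pi^\epsilon$ with mean $x^*$.

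An observation of the arms in $a$ has law $(1+\Pi_ag/\sqrt T)P_a$. Its Fisher information is $(\Pi_a+o(1))/T$, uniformly in $g$. The scores of successive rounds are martingale differences, so their informations add. Hence $\mathbb E\,\mathcal I(g)\to I_{\pi^\epsilon}$. The van Trees inequality and (18) give
$$\gamma\ge\tfrac12\operatorname{tr}\big(HM(I_{\pi^\epsilon}+\epsilon\,\mathrm{Id})^{-1}M^\top\big).\tag{19}$$

Let $\epsilon\to0$ along a sequence on which $\pi^\epsilon\to\pi^0$. By monotonicity and continuity, (19) holds with $\pi^0$ and any fixed positive multiple of $\mathrm{Id}$. Now $M^\top e_i=f_i-\mu_i$ lies in the range of $I_{\pi^0}$. Sending that multiple to zero therefore yields
$$\gamma\ge\tfrac12\operatorname{tr}(H\Sigma(\pi^0,P))\ge\Lambda(P).$$

For the independent Bernoulli family, take $g\in\mathbb R^N$ and $M=\operatorname{diag}(\sigma_i)$, and let $P_g$ be the product law with mean $\mu_g$. The same proof applies with $\Pi_a$ replaced by $\operatorname{diag}(a)$. ∎

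## C Proofs for Subsection 2.4

### C.1 Proof of Theorem 4(a)

**Step 1: one-coordinate price curves.** Let $U_i\subset[0,1]$ be the projection of $\mathcal D$ onto coordinate $i$. For $\nu\in\mathbb R^N$, define
$$\psi_i(u)=\max\Big\{\sum_{j\ne i}\nu_jx_j:\ x\in\mathcal D,\ x_i=u\Big\}.$$
This function is concave and continuous on $U_i$. Let $q_i$ be minus its right derivative. Note that $q_i$ does not depend on $\nu_i$.

If $y$ maximizes $\nu$ over $\mathcal D$, then $y_i$ maximizes $\nu_iu+\psi_i(u)$. Hence
$$\Delta_\nu(x)\ge\int_{\min\{x_i,y_i\}}^{\max\{x_i,y_i\}}|q_i(u)-\nu_i|\,du\qquad(x\in\mathcal D).\tag{20}$$

**Step 2: a deterministic bound.** Let $t\le T$ and $\|\nu-\mu\|_\infty\le T^{-1/2}$. On $\mathcal G_t$, (7) gives
$$-3\sqrt{\tau_t}\le\theta_i(t)-\nu_i\le B_i(t):=9\sqrt{\lambda_T/(1+Y_i(t))}.$$
By (8),
$$\Delta_\nu(z(t))\le N\tau_t+\sum_i\big[B_i(t)(z_i(t)-y_i)_++3\sqrt{\tau_t}\,(y_i-z_i(t))_+\big].$$

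Double this inequality and subtract the average of (20) over $i$. With $\gamma_i(u)=|q_i(u)-\nu_i|/N$, we obtain
$$\Delta_\nu(z(t))\le2N\tau_t+\sum_i\int_{U_i}\Big[\mathbf 1\{u\le z_i(t)\}\big(2B_i(t)-\gamma_i(u)\big)_++\big(6\sqrt{\tau_t}-\gamma_i(u)\big)_+\Big]du.$$

The $k$th round with $z_i(t)\ge u$ has $Y_i(t)\ge ku$. Therefore $\sum_{t\le T}\mathbf 1_{\mathcal G_t}\Delta_\nu(z(t))\le\Psi_T(\nu)$, where
$$\Psi_T(\nu)=\sum_{k\le T}\bigg\{2N\tau_k+\sum_i\int_{U_i}\bigg[\Big(18\sqrt{\tfrac{\lambda_T}{1+ku}}-\gamma_i(u)\Big)_++\big(6\sqrt{\tau_k}-\gamma_i(u)\big)_+\bigg]du\bigg\}.$$

We have $\int_{\mathbb R}(c-\gamma_i(u))_+\,d\nu_i=Nc^2$ and $\int_0^1du/(1+ku)=\ln(1+k)/k$. Integrating the $i$th term first in $\nu_i$ gives
$$\int_{[-1,2]^N}\Psi_T(\nu)\,d\nu=O(\ln^3T).\tag{21}$$

**Step 3: covering.** The map $\nu\mapsto\Delta_\nu(z)$ is convex. By Jensen's inequality and (5), the regret at $\mu$ at any horizon up to $T$ is at most a constant plus twice the average of $\Psi_T$ over the cube $\mu+[-T^{-1/2},T^{-1/2}]^N$.

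Fix $\beta\in(0,\alpha)$. For $T=4^j$, divide $[0,1]^N$ into cubes of side $2^{-j}$. Mark a cube if it contains a point $\mu$ whose average is at least $T^\beta$. Every point of $\mathcal E_\alpha$ lies in a marked cube for infinitely many $j$.

The integral of $\Psi_T$ over the threefold enlargement of a marked cube is at least $2^{-jN}T^\beta$. These enlargements have bounded overlap. By (21), there are $O(j^32^{j(N-2\beta)})$ marked cubes.

For $s>N-2\beta$, the $s$th powers of their diameters are summable over all $j$. Hence $\dim_H\mathcal E_\alpha\le N-2\beta$. Let $\beta\to\alpha$. ∎

### C.2 Proof of Theorem 4(b)

**Step 1: the feasible set.** Give each dyadic rational $d=\ell/2^k\in(0,1)$, with $\ell$ odd, the weight $\omega_d=2^{-k}/(8Nk^2)$. We call $k$ its level. The weights sum to less than $1/(8N)$. Define
$$\mathcal D=\Big[\frac1{4N},\frac1{2N}\Big]^N+\Big\{\sum_ds_d\,\omega_d\,(e_1-de_2):\ s_d\in[0,1]\Big\}.$$
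This is a compact convex subset of $\mathcal C\cap(0,1)^N$ with nonempty interior.

Fix $\alpha$, fix $\mu_2\in(3/4,1)$, and fix the remaining coordinates other than $p=\mu_1$.

**Step 2: a bad interval beside each breakpoint.** For a large level $k$, put
$$T_k=\lceil2^{2k/(1-2\alpha)}\rceil,\qquad\delta_k=1/(16\sqrt{T_k}).$$
Take $d$ of level $k$ with $d\mu_2\in[1/3,2/3]$, and let $J^\pm=d\mu_2\pm[\delta_k,2\delta_k]$. Choose any $p^+\in J^+$ and $p^-\in J^-$.

The gap of a point of $\mathcal D$ is the sum of the gaps of its Minkowski summands. The summand indexed by $d$ contributes at least $\omega_d\delta_k(1-s_d)$ under $p^+$, and at least $\omega_d\delta_ks_d$ under $p^-$. So the two gaps of any feasible point sum to at least $\omega_d\delta_k$.

The divergence between the two laws of the history is at most $T_k(4\delta_k)^2\cdot16/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. The two regrets at horizon $T_k$ thus sum to at least $T_k\omega_d\delta_k/2$.

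This holds for every pair $p^+,p^-$. So throughout one of the two intervals, which we call $J_d$,
$$\mathrm{Regret}_{T_k}\ge T_k\omega_d\delta_k/4=T_k^{\alpha-o(1)}.$$

**Step 3: dimension.** We use the following bound [17, Example 4.6]. Suppose each interval of generation $j-1$ in a Cantor construction contains at least $M_j\ge2$ intervals of generation $j$. Suppose these are separated by gaps of at least $\epsilon_j$, with $\epsilon_j$ strictly decreasing. Then the limit set has dimension at least
$$\liminf_j\frac{\ln(M_1\cdots M_{j-1})}{-\ln(M_j\epsilon_j)}.$$

At a large level $k$, the points $d\mu_2$ have spacing $2^{1-k}\mu_2$, and $\delta_k=o(2^{-k})$. The intervals $J_d$ are therefore separated by at least $2^{-k}$.

Choose rapidly increasing levels $k_j$ with $k_{j+1}/k_j\to\infty$, and nest these intervals. We may take $\epsilon_j=2^{-k_j}$ and $M_j\asymp\delta_{k_{j-1}}2^{k_j}$. The displayed limit is then at least $1-2\alpha$. Every point of the limit set belongs to the slice of $\mathcal E_\alpha$ over the fixed $(\mu_2,\dots,\mu_N)$.

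Finally, the slicing inequality [18, Theorem 7.7] states that
$$\int^*\mathcal H^s(E_y)\,dy\le C\,\mathcal H^{s+N-1}(E),$$
where $E_y$ is the slice of $E\subset\mathbb R\times\mathbb R^{N-1}$ over $y$. For $E=\mathcal E_\alpha$ and $0<s<1-2\alpha$, the left side is infinite. Hence $\dim_H\mathcal E_\alpha\ge N-2\alpha$. ∎
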